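# A short proof of the $O(\sqrt nL)$ iteration bound for a Mehrotra-type predictor-corrector algorithm for monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Shang and Liu (Optim Lett 10:619–634, 2016) added a Mehrotra-type corrector to the Ai–Zhang method for monotone linear complementarity problems. They proved that the resulting algorithm, started at a feasible point $(x^0,s^0)$ in the wide neighborhood $\mathcal N(\tau,\beta)$, reaches the duality gap $\varepsilon$ in $O(\sqrt nL)$ iterations, where $L=\log((x^0)^Ts^0/\varepsilon)$. We give a short, self-contained proof that evaluates a single estimate at two step lengths. One evaluation gives an acceptable step. The other shows that longer steps give smaller gaps. The proof covers the plane-search version for all fixed $\tau,\beta\in(0,1)$. It covers the line-search version under an explicit bound on the centering step length, which holds throughout the parameter range of the original analysis.

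**Keywords** Monotone linear complementarity problem · Mehrotra-type corrector · Ai–Zhang neighborhood · Iteration complexity

## 1 Introduction

Let $q\in R^n$, and let $M\in R^{n\times n}$ satisfy $z^TMz\ge0$ for all $z\in R^n$. The monotone linear complementarity problem (LCP) asks for $x,s\in R^n$ with

$$
s=Mx+q,\qquad x\ge0,\quad s\ge0,\qquad x^Ts=0. \tag{1.1}
$$

Path-following methods reduce the duality gap $x^Ts$ while staying in a neighborhood of the central path. The classical $O(\sqrt nL)$ bounds of Kojima, Mizuno and Yoshise [2] and of Mizuno, Todd and Ye [8] use small neighborhoods. Ai and Zhang [1] obtained the same order in a wide neighborhood by giving separate step lengths to the positive and negative parts of the Newton right-hand side. Their approach was extended to semidefinite optimization by Li and Terlaky [3] and to sufficient LCPs by Potra [9]. For a small-neighborhood method, a short analysis appears in the recent work of Ma, Végh and Vladu [6].

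Mehrotra's corrector [7] needs further estimates, because it can be large compared with the direction that it corrects. Salahi, Peng and Terlaky [10] controlled it through the maximum feasible predictor step. Liu, Liu and Cong [4] combined a corrector with the Ai–Zhang direction for linear programming. Liu, Shang and Liu [5] then gave the algorithm for (1.1) that is studied here. They proved the $O(\sqrt nL)$ bound for a plane search when $\tau\le1/8$ and $\beta\le1/2$, and for a line search when $\tau\le1/16$ and $\beta\le1/5$. Their proof is the only earlier one we know for this algorithm. It uses eight lemmas to construct an acceptable step, and then a second series of estimates to show that the gap decreases along the search line.

The purpose of this paper is to prove both results more simply, with no change to the algorithm. There are three simplifications.

1. The gap is a convex quadratic $f(t)$ in the step length, and $2f'(1)=f(2)-f(0)$. The estimate that controls a short step therefore also proves monotonicity, when it is evaluated at $t=2$. This replaces the derivative and cross-term estimates (3.1)–(3.6) of [5].
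2. We bound the corrector's right-hand side from below in terms of the excess of $x_is_i$ over the target, rather than $x_is_i$ itself. Centrality can then be checked against the old target in one vector inequality. No case distinction and no quantitative lower bound on the new gap are needed.
3. The new iterate is positive because two numbers with positive sum and positive product are positive. This replaces a continuation argument.

Several ingredients are inherited. The plan of finding one acceptable step and then proving monotonicity follows [1, 5]. So does the use of the centering step to absorb the second-order error. As we recall it, the analysis in [1] also uses the decrease of the gap to compare the old and new targets. The origins of Lemmas 2.1 and 2.2 are given where they appear, and every fact that we use is proved below.

Section 2 describes the algorithm and constructs an acceptable step. Section 3 proves the monotonicity of the gap and the iteration bound. Section 4 concludes.

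Products, quotients, square roots and inequalities of vectors are componentwise. We write $e$ for the all-ones vector, $z^+=\max\{z,0\}$ and $z^-=\min\{z,0\}$. The Euclidean norm is $\|\cdot\|$ and the $1$-norm is $\|\cdot\|_1$. Finally, $\mathcal F^0=\{(x,s):s=Mx+q,\ x>0,\ s>0\}$ and $\mu=x^Ts/n$.

## 2 The predictor-corrector algorithm

For $\tau,\beta\in(0,1)$, the Ai–Zhang neighborhood is

$$
\mathcal N(\tau,\beta)=\{(x,s)\in\mathcal F^0:\ \|(\tau\mu e-xs)^+\|\le\beta\tau\mu\}.
$$

Fix an iterate $(x,s)\in\mathcal N(\tau,\beta)$ and put

$$
u=(xs-\tau\mu e)^+,\qquad v=(\tau\mu e-xs)^+,\qquad U=e^Tu .
$$

These definitions give

$$
xs=\tau\mu e+u-v,\qquad 0\le u\le xs,\qquad (1-\tau)n\mu\le U\le n\mu, \tag{2.1}
$$

and membership in the neighborhood gives

$$
\|v\|\le\beta\tau\mu,\qquad xs\ge(1-\beta)\tau\mu e. \tag{2.2}
$$

Each search direction solves a system of the form

$$
\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=r. \tag{2.3}
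$$

For $r=0$ we get $\sum_i(s_i/x_i)\Delta x_i^2=-\Delta x^TM\Delta x\le0$, so $\Delta x=0$. Hence (2.3) has a unique solution for every $r$, and this solution is linear in $r$.

The predictor directions $(\Delta x_-,\Delta s_-)$ and $(\Delta x_+,\Delta s_+)$ are the solutions for $r=-u$ and $r=v$, respectively. Let $\alpha_a$ be the largest number in $[0,1]$ such that $x+\alpha_a\Delta x_-\ge0$ and $s+\alpha_a\Delta s_-\ge0$. The corrector direction $(\Delta x^c_-,\Delta s^c_-)$ is the solution for the right-hand side

$$
c=-\alpha_a\Delta x_-\Delta s_- .
$$

For step lengths $\alpha=(\alpha_1,\alpha_2)$, the trial point is

$$
(x(\alpha),s(\alpha))=(x,s)+\alpha_1(\Delta x_-+\Delta x_-^c,\ \Delta s_-+\Delta s_-^c)+\alpha_2(\Delta x_+,\Delta s_+). \tag{2.4}
$$

**Algorithm 2.1** (Liu, Shang and Liu [5])

*Input:* $\tau,\beta\in(0,1)$, a point $(x,s)=(x^0,s^0)\in\mathcal N(\tau,\beta)$, and $\varepsilon>0$.

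**Step 1** Stop if $x^Ts\le\varepsilon$.

**Step 2** Compute the two predictor directions, the number $\alpha_a$ and the corrector direction.

**Step 3** Among the $\alpha\in[0,1]^2$ with $(x(\alpha),s(\alpha))\in\mathcal N(\tau,\beta)$, select one by either of the following rules.

- *Plane search:* minimize $x(\alpha)^Ts(\alpha)$.
- *Line search:* set $\alpha_2=\theta$, where $\theta\in(0,1]$ is a given constant, and maximize $\alpha_1$.

**Step 4** Replace $(x,s)$ by $(x(\alpha),s(\alpha))$ and return to Step 1.

The generic statement in [5] asks for a sufficient reduction of the gap in Step 3, and these are the two rules by which [5] makes that requirement precise. By (2.2), a limit point of $\mathcal N(\tau,\beta)$ either belongs to $\mathcal N(\tau,\beta)$ or solves (1.1). We allow a search to accept such an exact solution, which ends the algorithm. Both searches then range over compact sets.

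We call $\theta\in[0,1]$ *admissible* if

$$
\theta\beta\le1-\beta\qquad\text{and}\qquad \gamma:=\sqrt{\theta\beta\tau}\le\tfrac3{10}(1-\tau). \tag{2.5}
$$

For any $\tau,\beta\in(0,1)$, all sufficiently small $\theta$ are admissible. If $\tau\le1/8$ and $\beta\le1/2$, then every $\theta\in[0,1]$ is admissible, since $\gamma\le\frac14<\frac3{10}\cdot\frac78$.

Fix an admissible $\theta$ and put $\bar t=\gamma/\sqrt n\le 3/10$. For $t\ge0$, let

$$
(x(t),s(t))=(x+\Delta x(t),\ s+\Delta s(t))
$$

be the point (2.4) with $\alpha=(t,\theta)$, and let $f(t)=x(t)^Ts(t)$. By linearity, $(\Delta x(t),\Delta s(t))$ solves (2.3) with right-hand side

$$
r(t)=t(c-u)+\theta v .
$$

Consequently $s(t)=Mx(t)+q$ and

$$
x(t)s(t)=xs+r(t)+\Delta x(t)\Delta s(t). \tag{2.6}
$$

We measure right-hand sides in the norm $\|z\|_*=\|z/\sqrt{xs}\|$, and we set $Q(t)=\frac14\|r(t)\|_*^2$.

The first lemma is standard; see [1, Lemma 3.5].

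**Lemma 2.1** *The solution of (2.3) satisfies*

$$
\Delta x\Delta s\le\frac{r^2}{4xs},\qquad 0\le\Delta x^T\Delta s\le\tfrac14\|r\|_*^2,\qquad \|(\Delta x\Delta s)^-\|_1\le\tfrac14\|r\|_*^2 .
$$

*Proof* The first inequality is $4(s\Delta x)(x\Delta s)\le(s\Delta x+x\Delta s)^2$. It implies

$$
\Delta x^T\Delta s+\|(\Delta x\Delta s)^-\|_1=\|(\Delta x\Delta s)^+\|_1\le\tfrac14\|r\|_*^2 .
$$

Both terms on the left are nonnegative, the first because $M$ is monotone. □

The next lemma contains all that we need about the corrector. It refines [5, Lemmas 2.1 and 2.2] by retaining $u$ where those lemmas have $xs$. The use of predictor feasibility in its proof goes back to [10].

**Lemma 2.2** *We have $c\ge-u/4$, $\ e^Tc\le0$ and $\|c^+\|_*^2\le U/4$.*

*Proof* Let $d=\Delta x_-\Delta s_-$, so that $c=-\alpha_ad$. Since $u^2/(xs)\le u$, Lemma 2.1 gives

$$
d\le u/4,\qquad e^Td\ge0,\qquad \|d^-\|_1\le U/4 .
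$$

The first two claims follow because $0\le\alpha_a\le1$. By the choice of $\alpha_a$,

$$
0\le(x+\alpha_a\Delta x_-)(s+\alpha_a\Delta s_-)=xs-\alpha_au+\alpha_a^2d\le xs+\alpha_a^2d .
$$

Thus $\alpha_a^2|d^-|\le xs$, and so $(c^+)^2/(xs)=\alpha_a^2|d^-|^2/(xs)\le|d^-|$. Summing the components proves the third claim. □

We now come to the estimate on which the rest of the paper depends.

**Lemma 2.3** *For every $t\ge0$,*

$$
4Q(t)\le\tfrac{25}{16}t^2U+\Big(\tfrac t2\sqrt U+\gamma\sqrt\mu\Big)^2. \tag{2.7}
$$

*In particular, $Q(\bar t)\le\gamma^2\mu$ and $Q(2)<2U$.*

*Proof* Lemma 2.2 and $u\ge0$ give

$$
\theta v-\tfrac54tu\ \le\ r(t)\ \le\ \theta v+tc^+ . \tag{2.8}
$$

Hence $|r(t)^-|\le\frac54tu$ and $r(t)^+\le tc^++\theta v$, so that

$$
4Q(t)=\|r(t)^-\|_*^2+\|r(t)^+\|_*^2\le\tfrac{25}{16}t^2\|u\|_*^2+\big(t\|c^+\|_*+\theta\|v\|_*\big)^2 .
$$

Here $\|u\|_*^2\le U$ by (2.1), and $\|c^+\|_*\le\frac12\sqrt U$ by Lemma 2.2. By (2.2) and (2.5),

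$$
\theta^2\|v\|_*^2\le\frac{(\theta\beta\tau\mu)^2}{(1-\beta)\tau\mu}=\frac{\theta\beta}{1-\beta}\,\gamma^2\mu\le\gamma^2\mu .
$$

This proves (2.7).

By (2.1) and (2.5) we have $\bar t\sqrt U\le\gamma\sqrt\mu\le\frac3{10}\sqrt U$. Substituting into (2.7) yields

$$
4Q(\bar t)\le\big(\tfrac{25}{16}+\tfrac94\big)\gamma^2\mu\le4\gamma^2\mu,
\qquad
4Q(2)\le\big(\tfrac{25}4+\tfrac{169}{100}\big)U<8U. \qquad\square
$$

Summing the components of (2.6), and using Lemma 2.1 and $e^Tc\le0$, we obtain

$$
f(t)\le n\mu+\theta e^Tv-tU+Q(t)\quad(t\ge0),\qquad f(0)\ge n\mu+\theta e^Tv. \tag{2.9}
$$

The bound on $Q(\bar t)$ now gives an acceptable step.

**Lemma 2.4** *The point $(\bar x,\bar s)=(x(\bar t),s(\bar t))$ belongs to $\mathcal N(\tau,\beta)$, and*

$$
f(\bar t)\le\big(1-\tfrac25(1-\tau)\bar t\,\big)\,n\mu. \tag{2.10}
$$

*Proof* We have $\theta e^Tv\le\theta\sqrt n\|v\|\le\sqrt n\gamma^2\mu$ and $Q(\bar t)\le\gamma^2\mu$. Both quantities are therefore at most $\sqrt n\gamma^2\mu=\gamma\bar t\,n\mu$. By (2.9) and (2.1),

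$$
f(\bar t)\le\big(1-(1-\tau-2\gamma)\bar t\,\big)n\mu ,
$$

and (2.10) follows from (2.5).

Next we compare $\bar x\bar s$ with the old target $\tau\mu e$. Insert (2.1) and the lower bound in (2.8) into (2.6), and discard the nonnegative term $(1-\frac54\bar t)u$. This gives

$$
\bar x\bar s\ge\tau\mu e-(1-\theta)v+(\Delta x(\bar t)\Delta s(\bar t))^- .
$$

Since $\|\cdot\|\le\|\cdot\|_1$, Lemmas 2.1 and 2.3 imply

$$
\|(\tau\mu e-\bar x\bar s)^+\|\le(1-\theta)\|v\|+Q(\bar t)\le(1-\theta)\beta\tau\mu+\theta\beta\tau\mu=\beta\tau\mu. \tag{2.11}
$$

In particular $\bar x\bar s\ge(1-\beta)\tau\mu e>0$. Moreover, by (2.8) and (2.1),

$$
s\bar x+x\bar s=2xs+r(\bar t)\ge2xs-u>0 .
$$

For each $i$, the numbers $s_i\bar x_i$ and $x_i\bar s_i$ thus have positive product and positive sum. Both are positive, so $(\bar x,\bar s)\in\mathcal F^0$.

Finally, $\bar\mu=\bar x^T\bar s/n$ is positive, and $\bar\mu\le\mu$ by (2.10). Hence (2.11) gives

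$$
\Big\|\Big(e-\frac{\bar x\bar s}{\tau\bar\mu}\Big)^+\Big\|\le\Big\|\Big(e-\frac{\bar x\bar s}{\tau\mu}\Big)^+\Big\|\le\beta ,
$$

which says that $(\bar x,\bar s)\in\mathcal N(\tau,\beta)$. □

## 3 The iteration bound and the line search

The line search may go beyond $\bar t$. The bound on $Q(2)$ shows that this can only reduce the gap further. The following statement contains [5, Theorem 3.1], where $\tau\le1/16$ and $\beta\le1/5$ are assumed.

**Theorem 3.1** *Let $(x,s)\in\mathcal N(\tau,\beta)$, and let $\alpha_2=\theta$ be admissible. Then $x(\alpha)^Ts(\alpha)$ is strictly decreasing in $\alpha_1\in[0,1]$.*

*Proof* The function $f$ is a polynomial of degree at most two. Its coefficient of $t^2$ is $z^TMz\ge0$, where $z=\Delta x_-+\Delta x_-^c$. For $t\le1$, (2.9) and Lemma 2.3 therefore give

$$
2f'(t)\le2f'(1)=f(2)-f(0)\le-2U+Q(2)<0. \qquad\square
$$

The point $(x(2),s(2))$ need not be nonnegative. This does not matter, since (2.7) and (2.9) were proved for all $t\ge0$.

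We can now prove the main theorem.

**Theorem 3.2** *Let $M$ be monotone, $\tau,\beta\in(0,1)$, $(x^0,s^0)\in\mathcal N(\tau,\beta)$ and $0<\varepsilon<(x^0)^Ts^0$. Let $\theta\in(0,1]$ satisfy (2.5). With the plane search, or with the line search at $\alpha_2=\theta$, Algorithm 2.1 reaches a feasible point with $x^Ts\le\varepsilon$ in at most*

$$
\left\lceil\frac{5}{2(1-\tau)}\sqrt{\frac{n}{\theta\beta\tau}}\ \log\frac{(x^0)^Ts^0}{\varepsilon}\right\rceil \tag{3.1}
$$

*iterations. In particular, the number of iterations is $O(\sqrt nL)$*

1. *for the plane search, with any fixed $\tau,\beta\in(0,1)$;*
2. *for the line search, with any fixed $\tau\in(0,1/8]$, $\beta\in(0,1/2]$ and $\theta\in(0,1]$.*

*Proof* By Lemma 2.4, the step $\alpha=(\bar t,\theta)$ is available at every iteration. The plane search therefore gives a gap of at most $f(\bar t)$. The line search selects some $\alpha_1\in[\bar t,1]$, so by Theorem 3.1 it also gives a gap of at most $f(\bar t)$. By (2.10), the gap after $k$ iterations is at most

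$$
\exp\big(-\tfrac25(1-\tau)\bar t\,k\big)\,(x^0)^Ts^0,\qquad\text{where }\ \bar t=\sqrt{\theta\beta\tau/n}.
$$

This is at most $\varepsilon$ when $k$ equals (3.1). The two special cases follow from the remarks after (2.5). □

The proof applies to any $\alpha_1\in[\bar t,1]$ that keeps the iterate in the neighborhood, so the line search need not be exact. The explicit bound in [5] is $\frac{4\sqrt2}{\theta}\sqrt{n/(\beta\tau)}\,L$. For $\tau\le1/8$, formula (3.1) replaces the factor $4\sqrt2/\theta$ by at most $20/(7\sqrt\theta)$, which is smaller.

## 4 Conclusions

The iteration bound of [5], for both of its step-length rules, follows from the estimate (2.7) evaluated at $t=\bar t$ and at $t=2$. The shorter argument also allows more parameter values and gives a smaller constant. The corrector enters only through the three inequalities of Lemma 2.2, so the proof applies to any right-hand side $c$ that satisfies them. One such choice is $c=0$, which gives the uncorrected directions of Ai and Zhang. Since the algorithm is unchanged, we refer to [5] for numerical results.
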